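# A short proof of the concentration inequality for *CCor*

Claude

*Autonomous unpublished manuscript*

## Summary

The correlation of correlations, *CCor*, compares two genes through their correlations with the remaining genes. Hu and Zhao (2016) stated a concentration inequality for its Gaussian approximation in terms of the spectra of three quadratic forms. We give a self-contained proof, with explicit constants, that uses neither a spectral decomposition nor a tail inequality for sums. The statistic is determined by the sides of a random triangle, and the fluctuation of each side is controlled by a single normal variable. The argument gives a sub-Gaussian bound for any mean and covariance under which the statistic is defined. Like the original theorem, it concerns the Gaussian approximation and not the exact distribution of *CCor*.

**Keywords:** concentration inequality; correlation of correlations; Gaussian vector; Pearson correlation; symmetrization

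## 1. Introduction

Gene modules are usually found by clustering, so it matters how much the underlying similarity measure fluctuates. For *CCor*, this question is addressed by Theorem 1 of Hu and Zhao (2016). They replace the correlation profiles of two genes by a Gaussian pair with the same mean and covariance, and show that the Pearson correlation of this pair concentrates around a computable value. The coordinates of the profiles are dependent and have unequal means, so results for independent bivariate normal samples, such as those discussed by Salnikov (2024), do not apply.

The existing tools for such a problem are of two kinds. The first kind treats quadratic forms. One diagonalizes the numerator and the two factors in the denominator, bounds the sub-exponential norms of the resulting noncentral chi-square variables, applies Bernstein's inequality (Vershynin, 2010) three times, and carries the errors through the ratio. The statement and references of Hu and Zhao indicate this route. Their proof is in a web supplement that we have not seen, and we know of no later proof of their theorem. Bernstein's inequality can be replaced by estimates of chi-square Laplace transforms (Laurent and Massart, 2000) or by the Hanson–Wright inequality, whose elementary proofs also diagonalize a Gaussian form (Rudelson and Vershynin, 2013; Ziemann, 2025). The second kind is Gaussian concentration for Lipschitz functions. Its short proofs interpolate between Gaussian vectors (Pisier, 1986; Houdré, 2024), and a further step is needed to move the center from a mean to the value required here.

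In this article we avoid both kinds of tool. We use the triangle inequality, the inequalities of Jensen and Markov, one scalar integral, and the independence of the sum and difference of two independent copies of a Gaussian vector. This last device is classical. It underlies the integrability theorem of Fernique (1970) and the decoupling of Gaussian quadratic forms (see Arcones and Giné, 1993). Our one lemma, on the length of a Gaussian vector, is also known up to constants from either set of tools above. The contribution is a proof of that lemma in a few lines, with the required center, and a direct passage from it to the theorem.

Section 2 introduces the model and the inequality to be proved. Section 3 states the results and illustrates them with two modules, and Section 4 discusses their scope. The entire proof of the main theorem is Appendix A of the Supplementary Materials below.

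## 2. Model

In this section we define the statistic and its concentrating value. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

### 2.1 *CCor* and its Gaussian approximation

Let the rows of the $n\times p$ matrix $X$ be independent $N(0,W)$ vectors, where $W$ has unit diagonal, and put $r_{kt}=n^{-1}\sum_z X_{zk}X_{zt}$. Fix genes $i\ne j$ and let $K=p-2$. The profiles of these genes are $\mathbf v_i=(r_{ik})_{k\ne i,j}$ and $\mathbf v_j=(r_{jk})_{k\ne i,j}$. Let

$$
\begin{bmatrix}U\\V\end{bmatrix}\sim N(\mu,\Sigma),\qquad
\mu=\begin{bmatrix}\mu_1\\ \mu_2\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{12}^T&\Sigma_{22}\end{bmatrix},
$$

have the same mean and covariance as $(\mathbf v_i,\mathbf v_j)$. Write $A=I_K-K^{-1}\mathbf 1\mathbf 1^T$, $a=E\|AU\|^2$ and $b=E\|AV\|^2$. The statistic and its concentrating value are

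$$
R=\widehat{CCor}_{ij}=\frac{\langle AU,AV\rangle}{\|AU\|\,\|AV\|},
\qquad
\rho=\frac{E\langle AU,AV\rangle}{\sqrt{ab}}. \tag{1}
$$

We assume throughout that $a,b>0$. This is exactly the condition for $R$ to be defined, since a Gaussian vector with positive second moment is almost surely nonzero.

The theorem of Hu and Zhao asserts that, for $\epsilon>0$,

$$
P(|R-\rho|<\epsilon)\ \ge\ 1-\sum_{l=1}^3 2\exp\left\{-Kc_l\min\left(\frac{\epsilon^2}{\mathcal K_l^2},\frac{\epsilon}{\mathcal K_l}\right)\right\}, \tag{2}
$$

where the $c_l>0$ are absolute constants and the scales $\mathcal K_l$ are functions of $\Sigma$, $\mu$ and $A$. Here and below, an exponential term with zero scale is read as zero.

### 2.2 The spectral notation

Hu and Zhao write the concentrating value using quantities $\lambda_{lk}$ and $C_{lk}$, which their main text describes only as functions of $\Sigma$, $\mu$ and $A$. We match this notation with (1) as follows.

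If $Z=\Gamma^{1/2}(G+c)$ with $G$ standard normal, and $B$ is symmetric, then $Z^TBZ=\sum_k\lambda_k(g_k+C_k)^2$. Here the $\lambda_k$ are the eigenvalues of $\Gamma^{1/2}B\Gamma^{1/2}$, and $g_k,C_k$ are the coordinates of $G,c$ in an orthonormal eigenbasis. Apply this to $2U^TAV$, $U^TAU$ and $V^TAV$, indexed by $l=1,2,3$. Taking expectations gives

$$
\rho=\frac{\frac12\sum_{k=1}^{2K}\lambda_{1k}(1+C_{1k}^2)}
{\sqrt{\sum_{k=1}^K\lambda_{2k}(1+C_{2k}^2)\,\sum_{k=1}^K\lambda_{3k}(1+C_{3k}^2)}},
$$

which is the expression in their equation (5).

This representation exists even if $\Sigma$ is singular. A linear combination of profile coordinates with zero variance is a homogeneous quadratic function of $X$ that is constant on the support of $X$, a linear subspace, so it vanishes. Thus $\mu$, $\mu_1$ and $\mu_2$ lie in the ranges of the corresponding covariance matrices.

## 3. Theoretical Results

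In this section we state the inequality with explicit constants and compare it with what the spectral route provides.

**THEOREM 1:** *Let $U,V\in\mathbb R^K$ be jointly Gaussian, with arbitrary mean and covariance subject to $a,b>0$. Define $R$ and $\rho$ by (1), and put*

$$
\sigma^2=\max\left(\frac{\|A\Sigma_{11}A\|}{a},\ \frac{\|A\Sigma_{22}A\|}{b}\right).
$$

*Then, for every $\epsilon>0$,*

$$
P(|R-\rho|\ge\epsilon)\le 2\exp\left(-\frac{\epsilon^2}{384\,\sigma^2}\right). \tag{3}
$$

*In particular, (2) holds with $c_1=c_2=c_3=1/384$ and $\mathcal K_1=\mathcal K_2=\mathcal K_3=\sqrt K\sigma$, and more generally with any nonnegative scales such that $\max_l\mathcal K_l\ge\sqrt K\sigma$.*

The proof is in Appendix A.

Because the published statement leaves the scales unspecified, one should check that simplicity has not been gained by enlarging them. After normalization, each of the three forms in Section 2.2 is a sum of independent variables

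$$
T_{lk}=\lambda_{lk}(g_{lk}+C_{lk})^2/d_l,\qquad (d_1,d_2,d_3)=(2\sqrt{ab},\,a,\,b).
$$

Bernstein's inequality leads to the scales

$$
\mathcal K_l=K\max_k\|T_{lk}\|_{\psi_1},\qquad
\|T\|_{\psi_1}=\sup_{q\ge1}q^{-1}(E|T|^q)^{1/q}. \tag{4}
$$

Theorem 1 covers these scales. The $K$ numbers $ET_{2k}$ sum to one, so $\mathcal K_2\ge1$. Also $ET_{2k}\ge\lambda_{2k}/a$, so $\mathcal K_2\ge K\|A\Sigma_{11}A\|/a$. Multiplying these two bounds, and doing the same for $\mathcal K_3$, gives $\max(\mathcal K_2^2,\mathcal K_3^2)\ge K\sigma^2$.

One could instead center the summands in (4), which sometimes gives smaller scales. The published statement does not call for this variant, but it too follows from our lemma, as shown in Appendix B.

**PROPOSITION 1:** *In the model of Section 2, inequality (2) holds with $c_l=1/1152$ and $\mathcal K_l=K\max_k\|T_{lk}-ET_{lk}\|_{\psi_1}$.*

To interpret (3) in the gene model, let $\delta^2=K^{-1}\min(\|A\mu_1\|^2,\|A\mu_2\|^2)$ and suppose $\delta>0$, so that neither population profile is constant. Since $\operatorname{var}(r_{kt})=(1+W_{kt}^2)/n\le2/n$, both operator norms in Theorem 1 are at most $2K/n$. As $a,b\ge K\delta^2$, we obtain

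$$
P(|R-\rho|\ge\epsilon)\le2\exp(-n\delta^2\epsilon^2/768). \tag{5}
$$

For example, take two modules of equal size, with correlation $w_1$ within modules and $w_2$ between them, where $0\le w_2<w_1<1$. Let $i$ and $j$ lie in different modules. Then $\delta=(w_1-w_2)/2$, so (5) tends to zero as $n$ grows, uniformly in the number of genes.

The Bernstein scales behave differently in this example. Let $h\in\{\pm1\}^K$ equal $1$ exactly on the module of gene $i$. From $n\operatorname{cov}(r_{ik},r_{it})=W_{kt}+W_{ik}W_{it}$ we get

$$
A\mu_1=\delta h,\qquad nA\Sigma_{11}A=(1-w_1)A+(\delta+\delta^2)hh^T.
$$

One of the $T_{2k}$ is therefore $\langle h,AU\rangle^2/(Ka)$. Its variance is at least $4K^2\delta^3/(na^2)$, and $a\le3K$. With or without centering, it follows that $\mathcal K_2^2\ge K^2\delta^3/(9n)$. For fixed $\epsilon$, $w_1$ and $w_2$, the right side of (2) with these scales is thus negative once $K/n$ is large, whereas (5) does not depend on $K$.

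## 4. Discussion

The proof is short because it works with lengths and not with their squares. The difference of two squared lengths is the inner product of a sum and a difference. Dividing by the sum of the lengths removes the size of the first factor and leaves only its direction, which is independent of the second factor. A problem in $K$ dimensions thereby becomes a problem about one normal variable, and nonzero means and singular covariances need no separate treatment. Since the statistic is compared with $\rho$ through distances, there is also no need to bound a random denominator from below or to restrict $\epsilon$.

There are two limitations. First, the constants have not been optimized and are too conservative for confidence intervals at usual sample sizes. Second, as in the theorem of Hu and Zhao, the error made in replacing $(\mathbf v_i,\mathbf v_j)$ by $(U,V)$ is not estimated.

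## Supplementary Materials

### Appendix A. Proof of Theorem 1

For a random vector $Z$, write $\Delta(Z)=\big|\,\|Z\|-(E\|Z\|^2)^{1/2}\big|$.

**LEMMA 1:** *Let $Z$ be a Gaussian vector with any mean, and let $s>0$ satisfy $\operatorname{var}\langle u,Z\rangle\le s^2$ for all unit vectors $u$. Then*

$$
E\exp\{\Delta(Z)^2/(6s^2)\}\le\sqrt3 .
$$

*Proof.* Let $Z'$ be an independent copy of $Z$. The vectors $S=Z+Z'$ and $D=Z-Z'$ are jointly Gaussian and uncorrelated, hence independent. Put $u=S/\|S\|$, with $u=0$ if $S=0$. Since $\|Z\|^2-\|Z'\|^2=\langle S,D\rangle$ and $\|S\|\le\|Z\|+\|Z'\|$,

$$
\big|\,\|Z\|-\|Z'\|\,\big|\le|\langle u,D\rangle|.
$$

Expanding the squares and using $E\|Z'\|\le(E\|Z\|^2)^{1/2}$ gives the first inequality in

$$
\Delta(Z)^2\le E\big[(\|Z\|-\|Z'\|)^2\mid Z\big]\le E\big[\langle u,D\rangle^2\mid Z\big].
$$

Given $S$, the variable $\langle u,D\rangle$ is normal with mean zero and variance at most $2s^2$. By Jensen's inequality, with $g\sim N(0,1)$,

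$$
E\,e^{\Delta(Z)^2/(6s^2)}\le E\,e^{\langle u,D\rangle^2/(6s^2)}\le E\,e^{g^2/3}=\sqrt3.\qquad\blacksquare
$$

*Proof of Theorem 1.* If $\sigma=0$, then $AU$ and $AV$ are constant and $R=\rho$. Suppose $\sigma>0$. Put $x=AU/\sqrt a$ and $y=AV/\sqrt b$, and let $\hat x=x/\|x\|$ and $\hat y=y/\|y\|$. Then $\|x-\hat x\|=\Delta(x)$ and $\|y-\hat y\|=\Delta(y)$. The numbers

$$
L=\|\hat x-\hat y\|=\sqrt{2-2R},\qquad m=(E\|x-y\|^2)^{1/2}=\sqrt{2-2\rho}
$$

lie in $[0,2]$, so the triangle inequality gives

$$
|R-\rho|=\tfrac12(L+m)\,|L-m|\le2\{\Delta(x)+\Delta(y)+\Delta(x-y)\}.
$$

Equivalently,

$$
\frac{|R-\rho|}{8\sigma}\le\frac14\cdot\frac{\Delta(x)}{\sigma}+\frac14\cdot\frac{\Delta(y)}{\sigma}+\frac12\cdot\frac{\Delta(x-y)}{2\sigma}.
$$

Lemma 1 applies to $x$, $y$ and $x-y$ with $s=\sigma$, $\sigma$ and $2\sigma$, respectively. The function $t\mapsto e^{t^2/6}$ is convex and increasing on $[0,\infty)$, so

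$$
E\exp\{(R-\rho)^2/(384\sigma^2)\}\le\sqrt3<2 .
$$

Markov's inequality gives (3). Finally, if $\mathcal K_l\ge\sqrt K\sigma$ and $c_l=1/384$, then the $l$th term of the sum in (2) is already at least the right side of (3). $\blacksquare$

### Appendix B. Proof of Proposition 1

This appendix is not used in the proof of Theorem 1.

Let $Q$ be one of $Q_1=\langle x,y\rangle$, $Q_2=\|x\|^2$ and $Q_3=\|y\|^2$. As in Section 2.2, write $Q=Z^TBZ$, where $B$ is symmetric and $Z$ is Gaussian with covariance $\Gamma$. Put $\nu=\operatorname{var}Q$ and $\beta=\|\Gamma^{1/2}B\Gamma^{1/2}\|$. If $\beta=0$, then $Q$ is constant by Section 2.2, so assume $\beta>0$.

With $Z'$, $S$ and $D$ as in Lemma 1, the copy $Q'=Z'^TBZ'$ satisfies $Q-Q'=S^TBD$. Given $S$, this is $N(0,\|H\|^2)$, where $H=\sqrt2\,\Gamma^{1/2}BS$. Hence $E\|H\|^2=2\nu$. The covariance of $H$ has norm $4\beta^2$, so $4\beta^2\le2\nu$, and Lemma 1 applies to $H$ with $s=2\beta$. For $|\theta|\le1/(5\beta)$,

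$$
Ee^{\theta(Q-EQ)}\le Ee^{\theta(Q-Q')}=Ee^{\theta^2\|H\|^2/2}
\le e^{2\nu\theta^2}Ee^{\theta^2\Delta(H)^2}
\le e^{2\nu\theta^2}\,3^{12\beta^2\theta^2}\le e^{9\nu\theta^2}.
$$

The first inequality is Jensen's. The third uses Lemma 1 and the concavity of the power with exponent $24\beta^2\theta^2\le1$. Markov's inequality with $\theta=\pm\min\{\epsilon/(36\nu),\,1/(5\beta)\}$ now yields

$$
P(|Q-EQ|\ge\epsilon/2)\le2\exp\left\{-\min\left(\frac{\epsilon^2}{144\nu},\frac{\epsilon}{20\beta}\right)\right\}. \tag{6}
$$

For $Q=Q_l$, each of the at most $2K$ independent summands satisfies

$$
|\lambda_{lk}|/d_l\le(\operatorname{var}T_{lk})^{1/2}\le2\mathcal K_l/K .
$$

Thus $\nu\le8\mathcal K_l^2/K$ and $\beta\le2\mathcal K_l/K$, and the right side of (6) is at most the $l$th term of the sum in (2) with $c_l=1/1152$. Finally, $Q_1=R\sqrt{Q_2Q_3}$, $|R|\le1$, and $\sqrt{Q_2Q_3}$ lies between $Q_2$ and $Q_3$. Therefore

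$$
|R-\rho|\le|Q_1-\rho|+\max(|Q_2-1|,\,|Q_3-1|).
$$

Since $EQ_1=\rho$ and $EQ_2=EQ_3=1$, a union bound gives (2). $\blacksquare$

## References

- Arcones MA, Giné E. On decoupling, series expansions, and tail behavior of chaos processes. *Journal of Theoretical Probability*. 1993; 6:101–122.
- Fernique X. Intégrabilité des vecteurs gaussiens. *Comptes Rendus de l'Académie des Sciences de Paris, Série A*. 1970; 270:1698–1699.
- Houdré C. A covariance representation and an elementary proof of the Gaussian concentration inequality. 2024. arXiv:2410.06937.
- Hu Y, Zhao H. CCor: a whole genome network-based similarity measure between two genes. *Biometrics*. 2016; 72:1216–1225.
- Laurent B, Massart P. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*. 2000; 28:1302–1338.
- Pisier G. Probabilistic methods in the geometry of Banach spaces. In: *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer; 1986:167–241.
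- Rudelson M, Vershynin R. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*. 2013; 18(82):1–9.
- Salnikov D. Concentration inequalities for the sample correlation coefficient. 2024. arXiv:2401.12190.
- Vershynin R. Introduction to the non-asymptotic analysis of random matrices. 2010. arXiv:1011.3027.
- Ziemann I. An elementary proof of the Hanson–Wright inequality. 2025. arXiv:2509.00881.
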